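\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{appendix}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\calL}{{\mathcal L}}
\newcommand{\CR}{\par\noindent}
\newcommand{\smallspace}{\vskip 10pt \noindent}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theoremtwoprime}{Theorem 2'}

\begin{document}

\title{A sharp threshold for approximate marginal inference in Latent Dirichlet Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We are given $n$ observations from an unknown mixture of $m$ known ``causes'', and a Dirichlet prior on the
mixture. Maennel showed that the Bayesian estimate can be computed exactly in time linear in $m$, but that
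this is \#P-hard, and that a single pass over the causes needs space exponential in $n$.
When does approximation remove these two obstacles?\CR
The known sufficient condition, that all Dirichlet parameters are at least one, is lost as soon as the causes are
subdivided finely. We use instead a number $\lambda$, the ``load'', which is read off the input and does not
change under subdivision, and show that both obstacles have a sharp threshold at $\lambda=1$.\CR
For $\lambda\le1$, one pass with space polynomial in $n$ and polynomial time gives the likelihood and the
Bayesian estimate to any relative accuracy, however small the Dirichlet parameters are.
For $\lambda=1+\eta$, approximating the likelihood within a factor $e^{c\eta^2n}$ is NP-hard, and the space
needed for one pass is $e^{\Theta(\eta^2n)}$ up to polynomial factors.\CR
For longer sequences of observations we show that the condition $\alpha\ge1$ is only needed at the vertices of the
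convex hull of the causes, and is not needed at all if the slope of the log-likelihood is at most the total
prior weight. These two conditions are also sharp.
\end{abstract}

\section{Problem description}
A set $Z$ of $m$ ``causes'' produces ``events'' $w$ with known probabilities $\beta(w|z)$. A mixture $\theta$ of the
causes is drawn from the prior $Dir(\alpha)$, and we see $n$ events $w_1,...,w_n$ drawn from this mixture.
This is the inference problem for one document in Latent Dirichlet Allocation \cite{BleiNgJordan}.
Write $W=\{1,...,n\}$, $\beta_i(z)=\beta(w_i|z)$, $\beta_i\cdot\theta=\sum_z\beta_i(z)\theta_z$ and $|\alpha|=\sum_z\alpha(z)$.
We want the probability of the observations and the Bayesian estimate of the mixture,
\[
  p=\BE_{\theta\sim Dir(\alpha)}\Big[\prod_{i\in W}\beta_i\cdot\theta\Big]
  \qquad\hbox{and}\qquad \BE[\theta_z|w_1,...,w_n].
\]
Maennel \cite{Maennel} considered this problem for very many causes, such as all places where a group of photos could
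have been taken. We use his notation
\[
  \beta_J(z)=\prod_{i\in J}\beta_i(z),\qquad
  \langle\beta_J\rangle=\sum_z\alpha(z)\beta_J(z),\qquad
  \tilde p(I)=\BE_{\theta\sim\Gamma(\alpha,1)}\Big[\prod_{i\in I}\beta_i\cdot\theta\Big],
\]
where $\theta\sim\Gamma(\alpha,1)$ has independent Gamma distributed coordinates.
With $(a)_r=a(a+1)\cdots(a+r-1)$ we have $p=\tilde p(W)/(|\alpha|)_n$, and his Lemmas 4 and 6 say
\begin{align}
  \tilde p(I)&=\sum_{\pi\in Part(I)}\ \prod_{J\in\pi}(|J|-1)!\,\langle\beta_J\rangle, \label{eq:partition}\\
  \BE[\theta_z|w_1,...,w_n]&=\frac{\alpha(z)}{n+|\alpha|}\sum_{J\subseteq W}|J|!\,\beta_J(z)\,
        \frac{\tilde p(W\setminus J)}{\tilde p(W)}. \label{eq:estimate}
\end{align}
These formulas take time $O(3^n+m\cdot2^n)$ and space $O(2^n)$. He also proved that exact evaluation is \#P-hard, and that an
exact online algorithm, which reads the causes one after the other, has to keep $2^n-1$ numbers.
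So for more than a few dozen observations we have to approximate.
\smallspace
If all $\alpha(z)\ge1$, the posterior is log-concave and approximation takes polynomial time \cite{SontagRoy}.
For many causes this is not a natural condition. When we split a country into provinces with the same $\beta$, and divide
$\alpha$ among them, the answer stays the same (\cite{Maennel}, appendix B.4), but the $\alpha(z)$ become as small
as we like. We would prefer a condition which does not see such a subdivision.
Assuming $p>0$, we define the {\bf load} of an instance as
\begin{equation}
   \lambda:=\max_{z\in Z}\ \sum_{i\in W}\gamma_i(z),\qquad \gamma_i(z):=\frac{\beta_i(z)}{\langle\beta_i\rangle}.
   \label{eq:load}
\end{equation}
Here $|\alpha|\cdot\gamma_i(z)$ is the likelihood ratio between the cause $z$ and the prior prediction for observation $i$.
So $\lambda\le1$ says that for no cause do these ratios add up to more than the prior weight $|\alpha|$.
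The toy example of \cite{Maennel} falls on either side, depending on the prior:
\smallspace
\begin{tabular}{r||l|l|l}
  &$z_1$ & $z_2$  & $z_3$ \\
  \hline
  $\beta_1(z)$& 0.09 & 0.05 & 0.02 \\
  $\beta_2(z)$& 0.02 & 0.05 & 0.08 \\
  \hline
  $\sum_i\gamma_i(z)$ for $\alpha(z)=1$ & 0.70 & 0.65 & 0.66 \\
  $\sum_i\gamma_i(z)$ for $\alpha(z)=1/3$ & 2.09 & 1.94 & 1.98
\end{tabular}
\smallspace
Our question is how the time and the space needed for approximation depend on $\lambda$.
To ``approximate'' a number will mean to find it up to a factor $1\pm\eps$ with probability at least $3/4$, and to
``sample'' will mean up to total variation distance $\eps$. Running times count operations on real numbers.
The letters $c$ and $C$ denote positive absolute constants.

\section{Our contributions}
We show that approximate inference changes from easy to hard exactly at $\lambda=1$. Nothing is assumed about how the
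observations were generated.

{\bf On the positive side}, for $\lambda\le1$ we approximate $p$ and the Bayesian estimate, and sample the posterior,
in time $m\cdot\poly(n,1/\eps)$ and space $\poly(n,1/\eps)$, with one pass over the causes (Theorem 1).
The bounds do not depend on the smallest $\alpha(z)$. The main step is a spectral gap of at least $1-\lambda$ for a
Markov chain on the partitions in \eqref{eq:partition} (Lemma 1).

{\bf On the negative side}, for every fixed $\lambda=1+\eta>1$ even exponentially rough approximation of $p$ is NP-hard
(Theorem 2). The space needed for one pass is $e^{\Theta(\eta^2n)}$, up to polynomial factors and without any
complexity assumption (Theorem 3).

A load $\lambda\le1$ implies $n\le|\alpha|$. {\bf For more observations} we find two changes of variables which
restore log-concavity when $\alpha(z)<1$ (Theorem 4). The first works for any $n$ if the vertices of the convex hull of the
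causes have $\alpha(z)\ge1$. The second works if the slope of the log-likelihood is at most $|\alpha|$; with some margin, it is enough that this
holds on most of the posterior. Relaxing the hull condition or the slope condition by any fixed factor
$1+\eta$ again makes the problem NP-hard (Theorem 2').

\section{Related work}
The closest works are \cite{Maennel}, which treats exact computation and ends by asking about approximations based on
\eqref{eq:partition}, and Sontag and Roy \cite{SontagRoy}. The latter obtain polynomial time in the log-concave case and
NP-hardness for extremely small $\alpha$. So it is known that approximation can be hard; the content of
Theorem 2 is the place where this starts. For Dirichlet process mixtures, sums over partitions like \eqref{eq:partition}
go back to Lo \cite{Lo}. Arora et al.\ \cite{Arora} recover a sparse $\theta$ when $\beta$ is well conditioned and the posterior is
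concentrated. Lee \cite{Lee} analyzes importance sampling for $p$ for fixed causes and $n\to\infty$.
A matching pair of algorithm and hardness result is familiar from the hard-core model \cite{Weitz,Sly}.
\smallspace
Lemma 1 uses the Bochner method for jump processes of Boudou, Caputo, Dai Pra and Posta \cite{BCDP}. The idea that a positive
semidefinite repulsion can be discarded in this method, however strong it is, is taken from \cite{KKO}; see
\cite{Goebel,ChenWang,CGVY} for recent discrete versions. Our model also has an attraction, since a cause that explains some
observations becomes more likely to explain others. What we add is a chain for which this attraction costs exactly $\lambda$.
\smallspace
That a Dirichlet distribution becomes log-concave in other coordinates was used for sampling in \cite{Hsieh}, for directly
observed causes. That a decreasing log-concave function stays log-concave under a convex substitution is a standard device, see
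e.g.\ \cite{CFM}. Our likelihood is not decreasing, and the work in Theorem 4 lies in getting to this situation.

\section{Summing out the singletons}
Multiplying $\beta_i$ by a constant multiplies $p$ by this constant and does not change the posterior. So in this section and the
next we replace $\beta$ by $\gamma$. Then the singletons in \eqref{eq:partition} have weight $\langle\gamma_i\rangle=1$, and we only
need to record the other blocks.

A {\bf group} is a pair $(J,z)$ with $J\subseteq W$, $|J|\ge2$ and $\gamma_J(z)>0$. A {\bf configuration} $x$ is a set of groups with
disjoint $J$; different groups may have the same cause. Observations in no group are {\bf free}. Let $\mu$ be the
probability distribution proportional to the weight
\begin{equation}
    \prod_{(J,z)\in x}\alpha(z)\,(|J|-1)!\,\gamma_J(z). \label{eq:weight}
\end{equation}
By \eqref{eq:partition} the total weight is $\tilde p(W)$, and
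\begin{equation}
   \mu(\hbox{all } i\in J\hbox{ are free})=\tilde p(W\setminus J)/\tilde p(W). \label{eq:free}
\end{equation}
To sample from $\mu$ we let each observation $l$ do two things, each at rate one:
\begin{itemize}
  \item {\bf Leave.} If $l$ is in a group, it becomes free. If only one member remains, that member becomes free as well.
  \item {\bf Recruit.} If $l$ is in a group, let $z$ be its cause. Otherwise draw $z$ with probability $\alpha(z)\gamma_l(z)$.
     Then draw $i$ with probability $\gamma_i(z)$. If $i\ne l$ and $i$ is free, it joins the group of $l$, or
     forms the new group $(\{i,l\},z)$ if $l$ was free.
\end{itemize}
When the probabilities of a draw add up to less than one, nothing happens with the remaining probability.
An observation thus recruits at most $\lambda$ others, on average, before it leaves. The next lemma shows that this count gives
a valid bound on the speed of convergence, although the groups compete for the observations.
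\begin{lemma}
Let $\gamma_i(z)\ge0$ satisfy $\sum_i\gamma_i(z)\le\lambda<1$ for all $z$ and $\langle\gamma_i\rangle\le1$ for all $i$.
Then this Markov chain is reversible for $\mu$, and its spectral gap is at least $1-\lambda$.
\end{lemma}
\noindent
(Proof in appendix A.)
\smallspace
Remark: It matters that free observations carry no cause. In the usual collapsed Gibbs sampler, changing one assignment changes the
counts of two causes, and a direct coupling argument only reaches $\lambda<1/2$. The price for omitting these causes is that groups are
born with two members, so that the competition is no longer positive semidefinite. The proof cancels this defect
against the diagonal terms of the attraction.

\section{Load at most one}
\begin{theorem}
Assume $\lambda\le1$. There is a randomized algorithm which reads the causes once, in time $m\cdot\poly(n,1/\eps)$, and keeps
$\poly(n,1/\eps)$ numbers. From these it can, in time $\poly(n,1/\eps)$,
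\begin{itemize}
  \item approximate $p$,
  \item approximate $\BE[\theta_z|w_1,...,w_n]$ for any cause $z$, given $\alpha(z)$ and the $\beta_i(z)$,
  \item sample the causes $z_1,...,z_n$ of the observations from their posterior.
\end{itemize}
If the load is at most a given $\Lambda>1$, the same holds with an extra factor $\Lambda^{O(n)}$.
\end{theorem}
\noindent
Proof in appendix B.\CR
Idea: The chain touches the set of causes only through draws from $\alpha(z)\gamma_l(z)$, which is the posterior after the
single observation $l$. These draws can be prepared during the pass.
By \eqref{eq:free}, the sum in \eqref{eq:estimate} is the $\mu$-average of a number between $1$ and $n+1$, so we get a
small relative error even for very unlikely causes.

\section{Load above one}
\label{sec:above}
For $\lambda>1$ a group can grow until it has used up a part of the observations that its cause explains, and it gains an
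exponential factor in weight on the way. A small $\alpha(z)$ sets the price for starting such a group. We can use this to encode covering problems.

Let $\lambda=1+\eta$ with $0<\eta\le1$, and let $A_1,...,A_M\subseteq W$ be sets of the same size $R\ge2$.
For each set take a cause $z$ with $\alpha(z)=\alpha_0\le1$, and $\beta_i(z)=\lambda/R$ for $i\in A_z$, zero otherwise.
For each observation take a ``private'' cause with $\alpha=1$, which has $\beta=1$ on this observation and zero elsewhere.
(To get probabilities, halve all $\beta$ and give the rest to an event that was not observed.)
Since $\langle\beta_i\rangle\ge1$, the load is at most $\lambda$. A private variable occurs in only one factor and can be
replaced by its mean, so $\tilde p(W)$ equals
\begin{equation}
   Y:=\BE\Big[\prod_{i\in W}\Big(1+\frac{\lambda}{R}\sum_{z:\,i\in A_z}\theta_z\Big)\Big],
   \qquad \theta_1,...,\theta_M\sim\Gamma(\alpha_0,1). \label{eq:Y}
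\end{equation}
Put
\[
   \psi:=\max_{s\ge0}\big(\log(1+\lambda s)-s\big)=\int_1^\lambda\frac{t-1}{t^2}\,dt,
   \qquad\hbox{so that}\quad \eta^2/8\le\psi\le1/5 .
\]
\begin{lemma}
Let $L=3R^2$, and for $\calF\subseteq\{1,...,M\}$ let $u(\calF)=|\bigcup_{z\in\calF}A_z|$. Then
\[
   \max_{\calF\ \mathrm{disjoint}}(\alpha_0/L)^{|\calF|}\,e^{\psi\,u(\calF)}
   \ \le\ Y\ \le\ \sum_{\calF}(\alpha_0L)^{|\calF|}\,e^{\psi\,u(\calF)},
\]
where the maximum is over the families of pairwise disjoint sets.
\end{lemma}
\noindent
(Proof in appendix C.) Applying this to exact covers by triples gives
\begin{theorem}
Let $0<\eta\le1$ be fixed. For instances with load at most $1+\eta$ it is NP-hard to approximate $p$ within a factor
$e^{c\eta^2n}$, or the $\BE[\theta_z|w_1,...,w_n]$ within a factor $e^{c\eta^2}$. This holds even if all $\alpha(z)$ are equal
to one number which depends only on $\eta$.
\end{theorem}
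\noindent
(Proof in appendix D.)
\smallspace
Remark: It is suggested in \cite{Maennel} that an approximation could ignore the interaction of two observations when
$\langle\beta_{\{i,j\}}\rangle$ is small. This alone is not sufficient: in the instances of Theorem 2 the total interaction
$\sum_{j\ne i}\langle\gamma_{\{i,j\}}\rangle$ of every observation can be made smaller than any given constant.
\smallspace
For the space we can determine the exponent up to a constant factor.
\begin{theorem}
Consider instances with load at most $1+\eta$, where $0<\eta\le1$.
\begin{itemize}
  \item[a)] We can approximate $p$ in one pass over the causes, keeping $e^{\eta^2n}\cdot\poly(n,1/\eps)$ numbers.
  \item[b)] Let $n\ge2$ and $\eta^2n\ge C\log n$. A randomized algorithm with $P$ passes which finds $p$ within a factor $e^{c\eta^2n}$,
     with probability at least $3/4$, needs at least $e^{c\eta^2n}/P$ bits of memory.
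\end{itemize}
\end{theorem}
\noindent
Proof in appendix E.\CR
Idea: For a) we estimate the $\langle\gamma_J\rangle$ from sampled causes. For b) we arrange that $p$ is large exactly if
an early cause and a late cause explain complementary halves of the observations.
The numbers kept during the pass in a) are input entries and running sums, so counting numbers or bits makes no essential difference.

\section{More observations than prior weight}
Averaging $\sum_i\gamma_i(z)$ over the prior shows $\lambda\ge n/|\alpha|$. For larger $n$ we work with $\theta$ instead of partitions.
The substitution $u_z=\theta_z^{\alpha(z)}$ removes the singular factor $\theta_z^{\alpha(z)-1}$ from the density. For
$\alpha(z)<1$ it makes $\theta_z$ a convex function of $u_z$, so it preserves log-concavity of the remaining factors if they
\emph{decrease} with $\theta_z$. This is the continuous counterpart of groups that tend to shrink.

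Let $N=n+|\alpha|$. For $\theta$ in the interior of the simplex let
\[
   \sigma(\theta):=\max_z\ \sum_{i\in W}\Big(\frac{\beta_i(z)}{\beta_i\cdot\theta}-1\Big)
\]
be the largest slope of the log-likelihood on a segment from $\theta$ to a corner.
\begin{theorem}
Let $|\alpha|\ge1$. In each of the following cases we can approximate $p$ and sample the posterior of $\theta$ in time
$\poly(N,m,1/\eps)$.
\begin{itemize}
  \item[a)] For each $z$ with $\alpha(z)<1$, the vector $(\beta_i(z))_{i\in W}$ is bounded coordinatewise by a convex combination of
     the vectors of causes with $\alpha\ge1$.
  \item[b)] $\sigma(\theta)\le|\alpha|$ for all $\theta$.
  \item[c)] $\sigma(\theta)\le|\alpha|/2$ has posterior probability at least $1-\delta$, and $|\alpha|^2\ge8N\log(1/\delta)$.
     Here $\delta=c\,(a/(mN))^3$ and $a=\min(1,\min_z\alpha(z))$.
\end{itemize}
In the cases a) and b) we can also approximate each $\BE[\theta_z|w_1,...,w_n]$.
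\end{theorem}
\noindent
Proof in appendix F.\CR
Idea: In a) the weight of a small cause is taken away from the large causes that bound it. In b) and c) we replace the log-density by its
smallest decreasing majorant and use rejection sampling. The acceptance rate can be measured, so this method can be tried on any input and
tells us whether it has worked.
\smallspace
Condition a) holds for all sequences of observations if the vertices of the convex hull of the distributions $\beta(\cdot|z)$ have
$\alpha\ge1$; the causes inside may have any weights. Since $\sigma$ is convex, b) can be checked at the corners of the simplex.
For example, suppose $\beta(w|z)\le K\beta(w|z')$ for all $w,z,z'$. Then b) holds for all observations when $n(K-1)\le|\alpha|$.
If the observations are drawn from the model, c) holds with probability $1-\delta$ when
$|\alpha|^2\ge CKN\log(mN/a)$, which allows $n$ to be nearly quadratic in $|\alpha|$ (see the end of appendix F).
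\begin{theoremtwoprime}
Let $0<\eta\le1$ be fixed. Approximating $p$ is NP-hard, with $N$ polynomial in $n$, if in a) we allow $1+\eta$ times a convex
combination, or if in b) we allow $\sigma\le(1+\eta)|\alpha|$.
\end{theoremtwoprime}
\noindent
(Proof in appendix D.)

\section{Conclusions and outlook}
Small Dirichlet parameters do not by themselves make inference difficult. As long as no cause attracts observations faster than it
loses them, a random sample of the causes and a simple Markov chain can replace the table of $2^n$ numbers used in the exact computation.
Above this point both obstacles found in \cite{Maennel} remain, even for very rough approximations.\CR
The threshold is sharp for the class of all instances with a given load. Individual instances with a large load can still be easy, as Theorem 4 shows.
Two questions remain open. Above the threshold our running time is $e^{O(\eta n)}$, while the space is
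$e^{\Theta(\eta^2n)}$, and we do not know if the time can be lowered to match. We also do not know if randomness can be avoided for all $\lambda<1$.

\clearpage
\appendix
\appendixpage

\section{Proof of Lemma 1}
{\bf Moves.} Let $y^i$ be the configuration obtained from $y$ when $i$ leaves. At a configuration $x$ there are two kinds of upward moves $a$,
each with a recruit $i$, a set $s_a$ of free observations that it uses, and a rate $c_a$:
\[
\begin{array}{lll}
  a=(i,G)\ \hbox{with}\ G=(J,z)\in x: & s_a=\{i\}, & c_a=|J|\,\gamma_i(z),\\[2pt]
  a=(i,l,z)\ \hbox{with}\ i\ne l: & s_a=\{i,l\}, & c_a=\alpha(z)\gamma_l(z)\gamma_i(z).
\end{array}
\]
We call them joins and pairings, omit moves of rate zero, and write $x+a$ for the result. The moves $(i,l,z)$ and $(l,i,z)$ are different, but have
the same result. The map $(x,a)\mapsto(x+a,i)$ is a bijection onto the pairs $(y,i)$ with $i$ not free in $y$, and \eqref{eq:weight} gives
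\begin{equation}
   \mu(x)\,c_a=\mu(x+a). \label{eq:balance}
\end{equation}
So the chain is reversible. It is irreducible, since all observations can leave.

Fix a function $f$ on configurations, and put $g_a=f(x+a)-f(x)$ and $d_i(y)=f(y)-f(y^i)$. The generator is
\[
   \calL f=U-V,\qquad U=\sum_ac_ag_a,\qquad V=\sum_id_i .
\]
With $\BE$ denoting the average over $\mu$, the Dirichlet form is
\[
   \calE=-\BE[f\calL f]=\BE\sum_id_i^2=\BE\sum_ac_ag_a^2=\calE_{\rm join}+\calE_{\rm pair},
\]
split according to the kind of move. It is enough to prove $\BE(\calL f)^2\ge(1-\lambda)\calE$, since we can apply this to an
eigenfunction.
\smallspace
{\bf Squares.} Call $(y,i,j)$ a square if $i\ne j$ are both not free in $y$ and do not form a group of size two. Then $j$ is not
free in $y^i$, $i$ is not free in $y^j$, and $x:=(y^i)^j=(y^j)^i$. Let $a$ be the move from $x$ to $y^j$ with recruit $i$, and $b$ the move
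from $x$ to $y^i$ with recruit $j$.

If $i,j$ do form a group of size two, then $d_i=d_j$. So expanding $V^2$, and applying \eqref{eq:balance} to $U$, gives
\begin{align*}
   \BE V^2&=\calE+\calE_{\rm pair}+\sum_{\rm squares}\mu(y)\,d_i(y)\,d_j(y),\\
   \BE\,UV&=\sum_{\rm squares}\mu(y)\,d_j(y)\,g_a=\sum_{\rm squares}\mu(y)\,d_i(y)\,g_b .
\end{align*}
In a square, $d_i(y)-g_a$ and $d_j(y)-g_b$ are both equal to $f(y)-f(y^i)-f(y^j)+f(x)$. Their product is nonnegative, that is,
$d_id_j-d_jg_a-d_ig_b\ge-g_ag_b$. Therefore
\begin{equation}
   \BE(\calL f)^2\ \ge\ \calE+\calE_{\rm pair}+\BE\,Q,\qquad Q(x):=\sum_{a,b}(c_ac_b-r_{ab})\,g_ag_b, \label{eq:bochner}
\end{equation}
where $r_{ab}=\mu(y)/\mu(x)$ if $(x,a,b)$ comes from a square $(y,i,j)$, and $r_{ab}=0$ otherwise. There are three kinds of squares, and
$(x,a,b)$ determines both the kind and the square:
\begin{itemize}
  \item $i,j$ lie in different groups of $y$. These give all pairs $a,b$ with disjoint $s_a,s_b$ that do not join the same group, and
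     $r_{ab}=c_ac_b$.
  \item They lie in one group of size at least four. Then $a=(i,G)$, $b=(j,G)$ with $G=(J,z)$, and
     $r_{ab}=|J|(|J|+1)\gamma_i\gamma_j=c_ac_b+|J|\gamma_i\gamma_j$.
  \item They lie in one group $(\{i,j,l\},z)$. Then $a=(i,l,z)$, $b=(j,l,z)$, and $r_{ab}=2\alpha\gamma_l\gamma_i\gamma_j$.
\end{itemize}
Here and below we drop the argument $z$. Hence $Q=Q_1-Q_2-Q_3$ with
\begin{gather*}
   Q_1=\sum_{a,b:\ s_a\cap s_b\ne\emptyset}c_ac_b\,g_ag_b,\qquad
   Q_2=\sum_{G=(J,z)\in x}|J|\sum_{i\ne j}\gamma_i\gamma_j\,g_{(i,G)}\,g_{(j,G)},\\
   Q_3=2\sum_{l,z}\alpha\gamma_l\sum_{i\ne j}\gamma_i\gamma_j\,g_{(i,l,z)}\,g_{(j,l,z)},
\end{gather*}
where $i,j,l$ run over distinct free observations.
\smallspace
{\bf Competition.} The indicator of $s_a\cap s_b\ne\emptyset$ is $|s_a\cap s_b|$ minus the indicator of $|s_a\cap s_b|=2$. Summing over ordered
pairs $(i,l)$, this gives
\[
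   Q_1=\sum_i\Big(\sum_{a:\,i\in s_a}c_ag_a\Big)^2-2\sum_{i\ne l}\Big(\sum_z\alpha\gamma_l\cdot\gamma_i\,g_{(i,l,z)}\Big)^2 .
\]
We drop the first sum. In the second we use Cauchy--Schwarz and $\sum_z\alpha\gamma_l\le1$, and get
\begin{equation}
   Q_1\ \ge\ -2\sum_{a=(i,l,z)}c_ag_a^2\cdot\gamma_i(z). \label{eq:Q1}
\end{equation}
{\bf Attraction.} For any numbers $t_i$, Cauchy--Schwarz and $\sum_i\gamma_i\le\lambda$ give
\[
   \sum_{i\ne j}\gamma_i\gamma_jt_it_j=\Big(\sum_i\gamma_it_i\Big)^2-\sum_i\gamma_i^2t_i^2\ \le\ \sum_i\gamma_it_i^2\,(\lambda-\gamma_i).
\]
It follows that
\[
   Q_2\le\lambda\sum_{a=(i,G)}c_ag_a^2,\qquad Q_3\le2\sum_{a=(i,l,z)}c_ag_a^2\,\big(\lambda-\gamma_i(z)\big).
\]
The terms with $\gamma_i(z)$ cancel those in \eqref{eq:Q1}. So $\BE\,Q\ge-\lambda(\calE_{\rm join}+2\calE_{\rm pair})$, and
\eqref{eq:bochner} becomes
\[
   \BE(\calL f)^2\ \ge\ (1-\lambda)(\calE_{\rm join}+2\calE_{\rm pair})\ \ge\ (1-\lambda)\,\calE .
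\]
\QEDA

\section{Proof of Theorem 1}
Let $\Lambda\ge1$ be a bound for the load; the main case is $\Lambda=1$. We normalize $\beta$ to $\gamma$.
\smallspace
{\bf Sampling $\mu$.} Put $s=n/((n+1)\Lambda)$, and let $\mu_s$ be the distribution \eqref{eq:weight} for $s\gamma$. By Lemma 1 its chain has gap
at least $1/(n+1)$. Since $s\gamma_i(z)\le1$ and $\langle s\gamma_i\rangle\le1$, all $\langle(s\gamma)_J\rangle$ with $J\ne\emptyset$ are at most one. So the total weight is at most
$\sum_\pi\prod_{J\in\pi}(|J|-1)!=n!$, and the empty configuration has probability at least $1/n!$. Started there, the chain has
total variation distance at most $\sqrt{n!}\,e^{-t/(n+1)}$ from $\mu_s$ at time $t$. Running it takes a Poisson number of steps with mean $2nt$.

We accept the result with probability $s^{\#\mathrm{free}}\ge\Lambda^{-n}/e$, which turns $\mu_s$ into $\mu$. Cutting off long runs, we get a
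sample from $\mu$ with error $\eps'$ in $\Lambda^{O(n)}\poly(n,\log(1/\eps'))$ steps. We take $\eps'$ much smaller than the inverse of the number of
samples used below. The same works for every subset of the observations.

Now give each free $i$ an independent cause with probability $\alpha(z)\gamma_i(z)$. Since
$\sum_{\pi\in Part(I)}\prod_{J\in\pi}\alpha(z)(|J|-1)!=(\alpha(z))_{|I|}$, the resulting assignment has probability proportional to
$\prod_i\gamma_i(z_i)\prod_z(\alpha(z))_{n_z}$, where $n_z=\#\{i:z_i=z\}$. This is the posterior.
\smallspace
{\bf The Bayesian estimate.} Define
\begin{equation}
   \rho_z(I):=\sum_{J\subseteq I}|J|!\,\gamma_J(z). \label{eq:rho}
\end{equation}
It is computed in $O(n^2)$ operations from the coefficients of $\prod_{i\in I}(1+\gamma_i(z)X)$. The terms with $|J|=r$ add up to at most $\Lambda^r$, so
$1\le\rho_z(I)\le(n+1)\Lambda^n$. By \eqref{eq:free} the sum in \eqref{eq:estimate} is the $\mu$-average of $\rho_z$ at the set of free
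observations. By Chebyshev's inequality, $O(n\Lambda^n/\eps^2)$ samples approximate it.
\smallspace
{\bf The probability.} Let $W_j=\{1,...,j\}$. By \eqref{eq:free}, $\tilde p$ is monotone in the set, and $\tilde p(W_{j-1})/\tilde p(W_j)$ is the
probability that $j$ is free in the model for $W_j$. Separating the block of $j$ in \eqref{eq:partition} gives
\[
   \tilde p(W_j)\le\tilde p(W_{j-1})\sum_z\alpha(z)\gamma_j(z)\,\rho_z(W_{j-1})\le(n+1)\Lambda^n\,\tilde p(W_{j-1}).
\]
So each of these $n$ probabilities can be found with relative error $\eps/(4n)$ and failure probability $1/(8n)$ from
$\Lambda^n\poly(n,1/\eps)$ samples. Their product is $1/\tilde p(W)$. Multiplying $\tilde p(W)$ by $\prod_i\langle\beta_i\rangle/(|\alpha|)_n$ gives $p$ for the
original $\beta$.
\smallspace
{\bf One pass.} Let $T$ bound the total number of draws of causes above. During the pass we keep the running sums for $|\alpha|$ and the
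$\langle\beta_l\rangle$, and $T$ slots for each $l$. When $z$ is read, each slot of $l$ is independently overwritten by $z$ and
$(\beta_i(z))_{i\in W}$, with probability $\alpha(z)\beta_l(z)$ divided by the updated running sum for $\langle\beta_l\rangle$ (reservoir sampling).
At the end the slots contain independent draws from $\alpha(z)\gamma_l(z)$. For the chain with $s\gamma$ we discard a draw with probability $1-s$.
\QEDA

\section{Proof of Lemma 2}
The polynomial in \eqref{eq:Y} is $P(\theta)=\prod_i(1+\lambda s_i)$ with $s_i=\frac1R\sum_{z:\,i\in A_z}\theta_z$, and
$\sum_is_i=|\theta|$. If $\theta\ge0$ vanishes outside $\calF$, at most $u(\calF)$ of the $s_i$ are nonzero, so
$P(\theta)e^{-|\theta|}\le e^{\psi u(\calF)}$.

Let $b_d\,\theta^d$ be a monomial of $P$ which contains exactly the variables in $\calF$. All coefficients are nonnegative, so setting $\theta=d$ gives
$b_d\prod_{z\in\calF}d_z^{d_z}e^{-d_z}\le e^{\psi u(\calF)}$. Since $1\le d_z\le R$, we have
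\[
   \BE\,\theta_z^{d_z}=(\alpha_0)_{d_z}\le\alpha_0\,d_z!\le3R\,\alpha_0\,d_z^{d_z}e^{-d_z}.
\]
There are at most $R^{|\calF|}$ such monomials, and the upper bound follows.

For a disjoint family, dropping the other variables gives $Y\ge\big(\BE(1+\lambda\theta_1/R)^R\big)^{|\calF|}$.
Let $t_0=R(1-1/\lambda)\le R/2$. For $t_0\le t\le t_0+1$ we have $(1+\lambda t/R)^Re^{-t}\ge e^{\psi R-1}$ and
$t^{\alpha_0-1}/\Gamma(\alpha_0)\ge\alpha_0/R$. So the expectation is at least $\alpha_0e^{\psi R}/L$.
\QEDA

\section{Proof of Theorems 2 and 2'}
We use the following result of Petrank \cite{Petrank} on bounded three-dimensional matching. There are constants $B$ and $0<\kappa<1$ for which this is NP-hard:
given triples from a set of $3q$ elements, with each element in at most $B$ triples, distinguish the case that there are $q$
disjoint triples from the case that there are at most $(1-\kappa)q$. The number of triples is $M\le Bq$.

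Replace every element by $r$ observations, so that $n=3qr$ and $R=3r$. Put $g=\psi r$. We choose $r$, depending only on $\eta$, so large that
\[
    2\log(2L)+B\le\kappa g/4,
\]
and take $\alpha_0=1/\lceil e^{5g/2}\rceil$. If there are $q$ disjoint triples, Lemma 2 gives
\[
    \log Y\ge q\,\big(g/2-\log(2L)\big).
\]
In the other case, let $\calF$ be any family, and let $\nu\le(1-\kappa)q$ be the size of a maximal disjoint subfamily. Every further
triple adds at most two elements, so $u(\calF)\le r\,(3\nu+2(|\calF|-\nu))$. The logarithm of the term for $\calF$ in Lemma 2 is then at most
\[
   \nu\,(g/2+\log L)+(|\calF|-\nu)(\log L-g/2)\ \le\ (1-\kappa)qg/2+q\log L .
\]
There are at most $e^{Bq}$ families. So the values of $\log Y$ in the two cases are separated by at least
$\kappa gq/4=\kappa\psi n/12\ge\kappa\eta^2n/96$. Since $p$ is a known multiple of $Y$, this proves the claim for $p$.
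Splitting each private cause into $1/\alpha_0$ equal parts makes the prior symmetric, and changes neither $p$ nor the load.

For the Bayesian estimate, use
\[
   p=\prod_{j=1}^n\ \sum_z\beta_j(z)\,\BE[\theta_z|w_1,...,w_{j-1}].
\]
Removing observations does not increase the load, so estimates within $e^{c\eta^2}$ would give $p$ within $e^{c\eta^2n}$. This proves Theorem 2.
The remark after it follows from $\sum_{j\ne i}\langle\gamma_{\{i,j\}}\rangle\le B\alpha_0\lambda^2/R$, since $r$ can be increased.
\smallspace
For Theorem 2', note first that in section \ref{sec:above} the vector of each set is $\lambda$ times the average of the vectors of $R$ private causes, which have
$\alpha=1$. This gives the statement about a). For b), replace the private causes by one cause with $\beta_i=1$ for all $i$, with a weight that
makes $|\alpha|=k:=n^2+M$. Give the cause $z$ of a set the values $\beta_i(z)=1+k\lambda/R$ for $i\in A_z$, and $1$ otherwise (again up to a common factor).
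Then $\sigma\le\lambda k$. On the simplex the likelihood is $P(k\theta)$, with $P$ as in appendix C. A monomial of degree $d\le n$ therefore
contributes $k^d/(k)_d\in[1/e,1]$ times its contribution to $Y$. So $Y/e\le p\le Y$.
\QEDA

\section{Proof of Theorem 3}
{\bf a)} As in appendix B, we normalize to $\gamma$ and draw, in one pass, $T$ causes $z_{i,1},...,z_{i,T}$ from $\alpha(z)\gamma_i(z)$ for each $i$.
For a set $J$ with smallest element $i$ put
\[
   h_J(z)=(|J|-1)!\,\gamma_{J\setminus\{i\}}(z),\qquad \hat v_J=\frac1T\sum_{t=1}^Th_J(z_{i,t}).
\]
Then $\hat v_J$ has mean $v_J=(|J|-1)!\langle\gamma_J\rangle$. Our estimate of $\tilde p(W)$ is $\hat p=\sum_{\pi}\prod_{J\in\pi}\hat v_J$, which we evaluate by
going through the partitions in polynomial extra space. The blocks of a partition have different smallest elements, so $\hat p$ is unbiased.

If $J,J'$ have the same smallest element $i$, then $\BE\,\hat v_J\hat v_{J'}\le v_Jv_{J'}+C_{JJ'}/T$ with
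$C_{JJ'}=\BE\,h_J(z_{i,1})h_{J'}(z_{i,1})$. For fixed $i$ the $C_{JJ'}$ add up to at most $\rho^2$, where $\rho=\max_z\rho_z(W)$ is
taken from \eqref{eq:rho}. Expand $\BE\,\hat p^2$ as a sum over pairs of partitions, and insert these bounds.
Once the factors $C_{JJ'}/T$ are chosen, the other blocks form partitions of two fixed subsets of $W$, and each of the two sums is at most
$\tilde p(W)$. Hence
\[
    \BE\,\hat p^2\le\tilde p(W)^2\,(1+\rho^2/T)^n .
\]
By Maclaurin's inequality, the terms with $|J|=r$ in \eqref{eq:rho} add up to at most
\[
   (1+\eta)^r\prod_{j<r}(1-j/n)\ \le\ e^{\eta r-r(r-1)/(2n)}\ \le\ 2e^{\eta^2n/2}.
\]
So $\rho\le2(n+1)e^{\eta^2n/2}$, and $T=O(n\rho^2/\eps^2)$ is enough by Chebyshev's inequality.
\smallspace
{\bf b)} We may assume that $n$ is even, by adding an observation with only a private cause. Put $R=n/2$, $\Psi=\psi n$ and
$M=\lceil e^{\Psi/1000}\rceil$. If $C$ is large enough, then $4ML\le e^{0.01\Psi}$.
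By Hoeffding's inequality, two random subsets of size $n/2$ have between $0.2n$ and $0.3n$ common elements except with probability
$2e^{-0.01n}$. So there are sets $A_1,...,A_M$ for which this holds for all pairs. Among these sets and their complements,
any two which are not complementary cover at most $0.8n$ observations.

Suppose one player knows $S\subseteq\{1,...,M\}$ and another knows $S'\subseteq\{1,...,M\}$. Deciding with probability $3/4$ whether
$S\cap S'=\emptyset$ takes $\Omega(M)$ bits of communication \cite{KS}.
Consider the instance of section \ref{sec:above} in which the private causes and the $A_j$, $j\in S$, come first, and the
$W\setminus A_j$, $j\in S'$, come afterwards. Let $\alpha_0$ be a power of two within a factor $2$ of $e^{-0.35\Psi}$.

If $S$ and $S'$ intersect, Lemma 2 gives $Y\ge e^{\Psi-0.72\Psi}=e^{0.28\Psi}$. If they do not, the families with $f$ members contribute at most
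$e^{-0.34f\Psi}\max_{|\calF|=f}e^{\psi u(\calF)}$, so
\[
   Y\le1+e^{0.16\Psi}+e^{0.12\Psi}+\sum_{f\ge3}e^{(1-0.34f)\Psi}\le5e^{0.16\Psi}.
\]
Since $n\le|\alpha|\le n+1$, the factor $(|\alpha|)_n$ is known up to a factor $2$. So knowing $p$ within $e^{0.05\Psi}$ decides the question.
The players can simulate $P$ passes by sending the memory at most $2P$ times. Hence the memory has $\Omega(M/P)$ bits, and
$\Psi\ge\eta^2n/8$ finishes the proof.
\QEDA

\section{Proof of Theorem 4}
We use two known facts about log-concave functions on $\BR^d$.
\begin{itemize}
  \item[(i)] Suppose we can evaluate a log-concave $h$ which vanishes outside a known ball of radius $R_1$, and $h\ge e^{-H}\sup h$ on a known
     ball of radius $R_0$. Then we can approximate $\int h$ and sample from $h/\int h$ in time $\poly(d,H,R_1/R_0,1/\eps)$ \cite{LV}.
  \item[(ii)] If $X$ has a log-concave density and $\phi$ is Lipschitz, then
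     $\mathrm{Var}\,\phi(X)\le C\,\BE\|X\|_2^2\cdot\BE\|\nabla\phi(X)\|_2^2$ \cite{Bobkov}.
\end{itemize}
On the positive orthant consider the concave function
\[
   F(\theta)=\sum_i\log(\beta_i\cdot\theta)-|\theta| .
\]
The measure $e^{F(\theta)}\prod_z\theta_z^{\alpha(z)-1}d\theta$ has total mass $\tilde p(W)\prod_z\Gamma(\alpha(z))$. Under its normalization,
$\theta/|\theta|$ follows the posterior, and $|\theta|\sim\Gamma(N,1)$ is independent of it. To apply (i) we restrict to
$|\theta|\le2N$. This does not change the law of $\theta/|\theta|$, and it multiplies the mass by a known number between $1/2$ and $1$.

The last claim of the theorem follows from the first, because
\[
   \BE[\theta_z|w_1,...,w_n]=\frac{\alpha(z)}{|\alpha|}\cdot\frac{p'}{p},
\]
where $p'$ is computed with $\alpha(z)$ increased by one. This change preserves a) and b).

\subsection{Case a)}
Let $h$ run over the causes with $\alpha\ge1$, and $z$ over the others. By linear programming we find $c_{hz}\ge0$ with $\sum_hc_{hz}=1$ and
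$d_{iz}:=\sum_hc_{hz}\beta_i(h)-\beta_i(z)\ge0$. Substitute
\[
   \xi_h=\theta_h+\sum_zc_{hz}\theta_z,\qquad u_z=\theta_z^{\alpha(z)} .
\]
Then $|\theta|=|\xi|$, and the functions
\[
   \theta_h=\xi_h-\sum_zc_{hz}\,u_z^{1/\alpha(z)},\qquad
   \beta_i\cdot\theta=\sum_h\beta_i(h)\,\xi_h-\sum_zd_{iz}\,u_z^{1/\alpha(z)}
\]
are concave in $(\xi,u)$. Up to the constant $\prod_z\alpha(z)^{-1}$, the new density is
$e^{-|\xi|}\prod_h\theta_h^{\alpha(h)-1}\prod_i\beta_i\cdot\theta$ on the convex set where all $u_z$ and $\theta_h$ are nonnegative and $|\xi|\le2N$.
So it is log-concave. On the box $1/(2m)\le\xi_h\le1/m$, $0\le u_z\le1/(4m^2)$ we have $\theta_h\ge1/(4m)$. There each $\theta_h$ and each
$\beta_i\cdot\theta$ is within a factor $8mN$ of its maximum. So (i) applies with $H=O(N\log(mN))$.

\subsection{The decreasing majorant}
For b) and c) we first split each cause with $\alpha(z)>1$ into $\lceil\alpha(z)\rceil$ equal parts. This leaves $m'\le m+N$ causes, with
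$a/2\le\alpha(z)\le1$, and does not affect the assumptions on $\sigma$. Define
\[
   \bar F(\theta)=\max_{v\ge0}F(\theta+v),\qquad D=\bar F-F\ge0 .
\]
The function $\bar F$ is concave and nonincreasing in every coordinate, and convex optimization evaluates it in time polynomial in the number of digits required.
By concavity, $D(\theta)=0$ whenever all partial derivatives of $F$ at $\theta$ are $\le0$, that is, whenever
\begin{equation}
    |\theta|\ \ge\ n+\sigma(\theta/|\theta|). \label{eq:good}
\end{equation}
Let $\nu$ be the probability measure proportional to $e^{\bar F(\theta)}\prod_z\theta_z^{\alpha(z)-1}d\theta$. It is well defined: for $t\ge1$ the inequality
$\beta_i\cdot(t\theta+v)\le t\,\beta_i\cdot(\theta+v)$ shows that, along each ray, the density of $|\theta|$ is the $\Gamma(N,1)$ density times a
nonincreasing function, and $\bar F$ is bounded above. This also gives $\BE_\nu|\theta|\le N$.

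In the coordinates $u_z=\theta_z^{\alpha(z)}$ the density is a constant times $e^{\bar F(\theta(u))}$. It is log-concave, since $\bar F$ is concave and nonincreasing and
each $\theta_z$ is convex in $u_z$. The set $|\theta|\le2N$ is convex in $u$ and lies in $[0,2N]^{m'}$. On the cube $0\le u_z\le1/m'$ we have
$\bar F\ge F(1/m',...,1/m')\ge\sup F-n\log(nm')-1$. So (i) applies.

Accepting a sample with probability $e^{-D}$ replaces $\bar F$ by $F$, and the acceptance rate is the ratio of the two masses.
With the restriction $|\theta|\le2N$ this rate is at least half of $\acc:=\BE_\nu e^{-D}$. It remains to bound $\acc$ from below.

\subsection{Case b)}
Put $k=|\alpha|$, and fix $\theta$ with $|\theta|=N$. By \eqref{eq:good} we have $\nabla F(\theta)\le0$, and $D(s\theta)=0$ for $s\ge1$.
For $s<1$ and $v\ge0$, concavity and $\theta\cdot\nabla F(\theta)=n-N=-k$ give
\[
   F(s\theta+v)\le F(\theta)+\nabla F(\theta)\cdot\big((s-1)\theta+v\big)\le F(\theta)+(1-s)k .
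\]
Along the ray through $\theta$ we integrate against $s^{k-1}ds$. The integral of $e^F$ is
\[
   e^{F(\theta)}\int_0^\infty s^{N-1}e^{N(1-s)}ds=e^{F(\theta)}\,\frac{e^N\Gamma(N)}{N^N}\ge e^{F(\theta)}\sqrt{2\pi/N}.
\]
The integral of $e^{\bar F}$ exceeds this by at most
\[
   e^{F(\theta)}\int_0^1s^{k-1}e^{k(1-s)}ds=e^{F(\theta)}\Big(\frac1k+\int_0^1(se^{1-s})^k\,ds\Big)\le2e^{F(\theta)} .
\]
This holds for every ray, so $\acc\ge1/(1+\sqrt N)$.

\subsection{Case c)}
A $\Gamma(N,1)$ variable is below $N-|\alpha|/2$ with probability at most $e^{-|\alpha|^2/(8N)}\le\delta$. So under the measure with $e^F$,
condition \eqref{eq:good} fails with probability at most $2\delta$. In terms of $\nu$ this implies
\begin{equation}
   \nu(D=0)\ge(1-2\delta)\,\acc,\qquad \nu(0<D<1)\le2e\delta\cdot\acc . \label{eq:thin}
\end{equation}
We now use the coordinates $X_z=\log\theta_z$, in which $\nu$ is also log-concave. The formula
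\[
   D(\theta)=\max_{v\ge0}\Big[\sum_i\log\Big(1+\frac{\beta_i\cdot v}{\beta_i\cdot\theta}\Big)-|v|\Big]
\]
shows that $D$ is $n$-Lipschitz in $X$. The function $\bar F(\theta)+|\theta|$ is nondecreasing in each coordinate. So under $\nu$ each $\theta_z$ is
stochastically larger than a $\Gamma(\alpha(z),1)$ variable, and $\nu(\theta_z\le t)\le2t^{\alpha(z)}$. Together with $\BE_\nu|\theta|\le N$ and
$\log^2t\le t$ for $t\ge1$, this gives $\BE_\nu\|X\|_2^2\le N+16m'/a^2$.

Apply (ii) to $\phi=\max(1-D,0)$. Its gradient has length at most $n$, and vanishes almost everywhere outside $0<D<1$. If the constant in $\delta$ is small enough,
\eqref{eq:thin} gives
\[
   \mathrm{Var}_\nu\,\phi\ \le\ C\,(N+16m'/a^2)\,n^2\cdot2e\delta\cdot\acc\ \le\ \tfrac12\,\nu(D=0)\ \le\ \tfrac12\,\BE_\nu\phi^2 .
\]
Hence $\frac12\BE_\nu\phi^2\le(\BE_\nu\phi)^2\le\nu(D<1)\,\BE_\nu\phi^2$. So $\nu(D<1)\ge1/2$ and $\acc\ge1/(2e)$.
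\QEDA
\smallspace
Finally we check the example after Theorem 4. Given the true $\theta$, the ratios $\beta_i(z)/(\beta_i\cdot\theta)$ are independent, lie in $[0,K]$ and have mean one.
By the Chernoff bound, $\sigma(\theta)>|\alpha|/2$ has probability at most $m\,e^{-|\alpha|^2/(8KN)}$, which is at most $\delta^2$ under the stated condition.
This probability is also the average, over the observations, of the posterior probability in c). Markov's inequality gives the claim.

\begin{thebibliography}{99}

\bibitem{Maennel}
Hartmut Maennel (2020).
\newblock Exact marginal inference in Latent Dirichlet Allocation. \textit{arXiv:2004.00115}

\bibitem{BleiNgJordan}
David M. Blei, Andrew Y. Ng, Michael I. Jordan (2003).
\newblock Latent Dirichlet Allocation. \textit{Journal of Machine Learning Research 3}, 993--1022

\bibitem{SontagRoy}
David Sontag, Daniel M. Roy (2011).
\newblock Complexity of Inference in Latent Dirichlet Allocation. \textit{NIPS 2011}

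\bibitem{Lo}
Albert Y. Lo (1984).
\newblock On a class of Bayesian nonparametric estimates: I. Density estimates. \textit{Annals of Statistics 12}, 351--357

\bibitem{Arora}
Sanjeev Arora, Rong Ge, Frederic Koehler, Tengyu Ma, Ankur Moitra (2016).
\newblock Provable Algorithms for Inference in Topic Models. \textit{ICML 2016}

\bibitem{Lee}
Ayeong Lee (2026).
\newblock Variance Reduction Methods for Dirichlet Expectations. \textit{arXiv:2604.04181}

\bibitem{Weitz}
Dror Weitz (2006).
\newblock Counting independent sets up to the tree threshold. \textit{STOC 2006}

\bibitem{Sly}
Allan Sly (2010).
\newblock Computational transition at the uniqueness threshold. \textit{FOCS 2010}

\bibitem{BCDP}
Anne-Severine Boudou, Pietro Caputo, Paolo Dai Pra, Gustavo Posta (2006).
\newblock Spectral gap estimates for interacting particle systems via a Bochner-type identity.
\textit{Journal of Functional Analysis 232}, 222--258

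\bibitem{KKO}
Yuri Kondratiev, Tobias Kuna, Nataliya Ohlerich (2013).
\newblock Spectral gap for Glauber type dynamics for a special class of potentials. \textit{Electronic Journal of Probability 18}

\bibitem{Goebel}
Andreas G\"obel, Matthew Jenssen, Marcus Michelen, Marcus Pappik, Will Perkins, Leon Schiller (2026).
\newblock A simple proof of rapid mixing on random regular graphs beyond uniqueness. \textit{arXiv:2606.27545}

\bibitem{ChenWang}
Zongchen Chen, Sihan Wang (2026).
\newblock High-Dimensional Ultra-Log-Concave Distributions. \textit{arXiv:2609.23994}

\bibitem{CGVY}
Xiaoyu Chen, Heng Guo, Eric Vigoda, Xiongxin Yang (2026).
\newblock An $\widetilde O(n^3)$-time FPRAS for the Permanent. \textit{arXiv:2609.20717}

\bibitem{Hsieh}
Ya-Ping Hsieh, Ali Kavis, Paul Rolland, Volkan Cevher (2018).
\newblock Mirrored Langevin Dynamics. \textit{arXiv:1802.10174}

\bibitem{CFM}
Dario Cordero-Erausquelin, Matthieu Fradelizi, Bernard Maurey (2004).
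\newblock The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems.
\textit{Journal of Functional Analysis 214}, 410--427

\bibitem{Petrank}
Erez Petrank (1994).
\newblock The hardness of approximation: gap location. \textit{Computational Complexity 4}, 133--157

\bibitem{KS}
Bala Kalyanasundaram, Georg Schnitger (1992).
\newblock The probabilistic communication complexity of set intersection. \textit{SIAM Journal on Discrete Mathematics 5}, 545--557

\bibitem{LV}
L\'aszl\'o Lov\'asz, Santosh Vempala (2006).
\newblock Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \textit{FOCS 2006}

\bibitem{Bobkov}
Sergey G. Bobkov (1999).
\newblock Isoperimetric and analytic inequalities for log-concave probability measures. \textit{Annals of Probability 27}, 1903--1921

\end{thebibliography}
\end{document}
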